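# Bicriteria 1/2-Approximations for Fair Diversity Maximization with Few Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair max-min diversification asks for $k$ points of a metric space that are far apart and respect lower and upper bounds for each of $m$ colors. No ratio above $1/2$ is possible unless P = NP. Known polynomial-time algorithms reach $1/2$ only with fairness in expectation, or with approximate fairness for large quotas. We reach $1/2$ for arbitrary bounds and any number of colors, including one representative per color, under either of two relaxations.

(i) For every fixed $\epsilon>0$, all selected points are at distance at least $\mathrm{OPT}/2$ from each other, and at most $\epsilon k$ of the $k$ seats stay vacant. A randomized version fills each seat with probability at least $1-\epsilon$.

(ii) All bounds hold exactly, and the points can be ordered so that each is closer than $\mathrm{OPT}/2$ to at most three earlier ones.

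Both deterministic guarantees extend to any matroid. Removing both relaxations remains open. We show that any ratio above $1/3$ with $k^{1-\delta}$ vacancies, for a constant $\delta>0$, would already remove them.

## 1 Introduction

A summary, a committee or a set of facilities often has to be spread out while representing several groups. A standard measure of spread is

$$\mathrm{div}(S)=\min_{u\ne v\in S}d(u,v),$$

with $\mathrm{div}(S)=\infty$ if $|S|\le1$. Without constraints, a greedy algorithm approximates the best $k$-set within a factor of $1/2$, and this is optimal unless P = NP [16]. Wang et al. [17] formulated the following fair version.

**Problem 1 (FMMD).** We are given an $n$-point metric space $(V,d)$, a partition $V=V_1\cup\dots\cup V_m$ into colors, and integers $k\ge2$ and $0\le\ell_i\le u_i$. A set $S$ is *feasible* if $|S|=k$ and $\ell_i\le|S\cap V_i|\le u_i$ for all $i$. Find a feasible set maximizing $\mathrm{div}(S)$.

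We assume that a feasible set exists and write OPT for the optimal score.

**Few representatives.** Adriaens and Tatti [2] study the regime $k\le m$, where each state or department has about one representative. They obtain the ratio $\sqrt{\log m}/(3m)$ and ask how far the gap to $1/2$ can be narrowed.

The known relaxations that reach $1/2$ say little in this regime. Fairness in expectation [1] allows a color to be absent most of the time. The guarantee of $(1-\epsilon)k_i$ points for a color with quota $k_i$ [14] requires $k_i\ge4\epsilon^{-2}\ln(2m)$.

**Results.** We view a solution as $k$ *seats*. For each color $i$, there are $\ell_i$ seats *reserved* for $i$. The other $k-\sum_i\ell_i$ seats are *open*. A *seating* assigns distinct points to some of the seats, subject to two *color conditions*:

- a seat reserved for $i$ may only hold a point of color $i$;
- at most $u_i-\ell_i$ open seats hold points of color $i$.

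Every seating respects the upper bounds. The point sets of the seatings without vacant seats are exactly the feasible sets.

**Theorem 1.** *Let $0<\epsilon<1$, and order the seats arbitrarily. A deterministic algorithm finds, in time $n^{O(1/\epsilon)}$, a seating of diversity at least $\mathrm{OPT}/2$ in which at most $\epsilon j$ of the first $j$ seats are vacant, for every $j$.*

*Within the same time bound, one can list $O(\epsilon^{-1}\log k)$ seatings of diversity at least $\mathrm{OPT}/2$ such that each seat is vacant in at most an $\epsilon$ fraction of them.*

For example, with one seat per department, a random seating from the list represents each department with probability at least $1-\epsilon$.

The second result keeps fairness exact. It holds for any matroid of rank $k$ on $V$, given by an independence oracle, with OPT the largest diversity of a basis. The feasible sets of FMMD are the bases of a matroid (Lemma 2).

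**Theorem 2.** *A deterministic polynomial-time algorithm finds a basis, and an order on it, such that each point is at distance less than $\mathrm{OPT}/2$ from at most three earlier points.*

By greedy coloring, such a basis splits into four sets of diversity at least $\mathrm{OPT}/2$. The two relaxations can also be combined.

**Theorem 3.** *For every fixed $0<\epsilon<1$ and any matroid, a deterministic polynomial-time algorithm finds a basis $S_1\cup S_2$ such that $|S_1|\ge(1-\epsilon)k$, $\mathrm{div}(S_1)\ge\mathrm{OPT}/2$, and $S_2$ has an order as in Theorem 2.*

The ratio $1/2$ is optimal in all three theorems unless P = NP (Proposition 4). These are bicriteria results: we do not obtain a $1/2$-approximation for Problem 1 itself. Proposition 5 shows that a polynomial saving in the number of vacancies would give one.

**Techniques.** Every point conflicts with at most one point of an optimal solution. The changes that would fill different vacant seats therefore form disjoint trees, and if many seats are vacant, one tree is small enough to find by enumeration. In a general matroid the exchanges along a tree need not be compatible, and we replace the tree argument by repeated contraction.

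For Theorem 2 we round a linear program. Each selected point carries a label that bounds how much it obstructs useful points. We show that some exchange always enlarges the solution or lowers a label.

**Table 1.** Guarantees in general metric spaces. The results of [1, 14] are stated for exact quotas $k_i$.

| Paper | Ratio | Relaxation or assumption | Run time |
|---|---|---|---|
| [1] | $1/(m+1)$ | none | polynomial |
| [2] | $\sqrt{\log m}/(3m)$ | $k\le m$ | polynomial |
| [13] | $1/6$ | none | $2^{2^{O(m^2)}}n^{O(1)}$ |
| [14] | $1/4$ | none | $2^{O(k)}n^{O(1)}$ |
| [1] | $1/2$ | quotas hold in expectation | polynomial |
| [14] | $1/2$ | $(1-\epsilon)k_i$ points, large $k_i$ | polynomial |
| **Theorem 1** | $1/2$ | $\epsilon k$ vacant seats | $n^{O(1/\epsilon)}$ |
| **Theorem 2** | $1/2$ | three close predecessors per point | polynomial |

## 2 Related Work

**Fair max-min diversification.** Moumoulidou et al. [15] introduced the version with exact quotas. Addanki et al. [1] introduced the *ball LP*, which we use in Section 3.4. Mestre, Trinh and Wirth [14] proved that its integrality gap under exact fairness is 4. A rounding that loses only a factor of 2 must therefore relax something.

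**Local search.** Mahabadi, Narayanan and Sivashankar [13] and Ansari et al. [5] apply local search to this problem. The work closest to Theorem 1 is [13]. It already uses the disjointness of the conflicts of optimal points, and tree-shaped repairs. After a pruning step that loses a factor of 3, it bounds the size of a repair for exact quotas by $2^{m-1}$.

We do not prune. We bound the size by averaging over the vacancies, as in the short augmenting path argument of Hopcroft and Karp [11]. The contraction in Section 3.3 is inspired by the analysis of matroid parity by Lee, Sviridenko and Vondrák [12].

**Independent transversals.** Haxell's theorem [10] gives an independent transversal when the classes have size at least twice the maximum degree. Aharoni and Haxell [4] proved a topological existence criterion, and Aharoni and Berger [3] extended this approach to matroids. These proofs do not give polynomial-time algorithms.

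Graf, Harris and Haxell [9] find a transversal in randomized polynomial time when the factor 2 is replaced by $2+\epsilon$. For exactly one point per color, applying their result to three copies of a scaled ball LP solution gives a feasible set that splits into three sets of diversity at least $\mathrm{OPT}/2$. Theorem 2 is deterministic, handles all bounds and all matroids, and also limits the number of close pairs to $3k$. Its constant matches the factor 4 that counting arguments give for independent transversals [18].

## 3 Algorithm

We first fix a guess $\tau>0$ for OPT. Section 3.2 gives the local search for FMMD, and Section 3.3 extends it to matroids. Section 3.4 gives the rounding algorithm. We remove the guess in Section 3.5.

### 3.1 Close points and feasible sets

Two points are *close* if their distance is less than $\tau/2$. In particular, every point is close to itself. Let $N[v]$ be the set of points close to $v$. A set is *separated* if no two distinct points in it are close. A seating is separated if no two seats hold close points.

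When $\tau\le\mathrm{OPT}$, we fix a feasible set (or basis) $O$ with $\mathrm{div}(O)\ge\tau$. It is used only in the analysis.

**Lemma 1.** *Every point of $V$ is close to at most one point of $O$.*

*Proof.* Two points close to a common point are at distance less than $\tau$. ∎

The next fact is due to El Halabi et al. [7]. We include its short proof.

**Lemma 2.** *The feasible sets of FMMD are the bases of a matroid.*

*Proof.* We check the exchange axiom. Let $S,S'$ be feasible, and let $v\in S\setminus S'$ have color $i$. If $S'\setminus S$ contains a point of color $i$, exchange $v$ for it.

Otherwise $|S\cap V_i|>|S'\cap V_i|\ge\ell_i$. Since $|S|=|S'|$, some color $j$ has $|S\cap V_j|<|S'\cap V_j|\le u_j$. Exchange $v$ for a point of color $j$ in $S'\setminus S$. In both cases the result is feasible. ∎

We write $r$ for the rank function of a matroid and $\mathrm{cl}$ for its closure.

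### 3.2 Filling seats with short repairs

Let $J$ be a set of seats, and let $\sigma$ be a separated seating that uses only seats in $J$. A *$t$-repair within $J$* assigns new points to at most $t$ seats of $J$, at least one of them vacant, so that the result is again a separated seating. A repair never vacates a seat.

> **Algorithm 1: Fill$(\tau,t)$**
>
> 1. Start with all seats vacant.
> 2. For $j=1,\dots,k$: while there is a $t$-repair within the first $j$ seats, apply it.
> 3. Return the seating.

The open seats are coupled by the upper bounds. The next lemma removes this coupling from the analysis.

**Lemma 3.** *Assume $\tau\le\mathrm{OPT}$. There is a seating $\omega$ that fills exactly the seats in $J$ with points of $O$ and has the following property. For every $C\subseteq J$, the assignment that follows $\omega$ on $C$ and $\sigma$ elsewhere satisfies the color conditions.*

*Proof.* Seat all of $O$, and let $\omega$ be the restriction to $J$. Let $a_i$ and $b_i$ be the numbers of open seats holding color $i$ in $\sigma$ and in $\omega$.

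Permute the points of $\omega$ among the open seats of $J$ so that, for each $i$, exactly $\min(a_i,b_i)$ open seats hold color $i$ in both seatings. This is possible because the seats on which $\sigma$ has different colors are disjoint.

Now only $\max(a_i,b_i)\le u_i-\ell_i$ open seats hold color $i$ in at least one of the two seatings. Reserved seats hold the correct color in both. ∎

**Proposition 1.** *Assume $\tau\le\mathrm{OPT}$. If more than $|J|/(t+1)$ seats of $J$ are vacant, then there is a $t$-repair within $J$.*

*Proof.* Take $\omega$ from Lemma 3. Call $b\in J$ the *parent* of a filled seat $a$ if $\sigma(a)$ is close to $\omega(b)$. By Lemma 1, every seat has at most one parent. Vacant seats have none.

For a vacant seat $e\in J$, let $C_e$ consist of $e$ and all seats from which $e$ is reached by following parents. These sets are pairwise disjoint. There are more than $|J|/(t+1)$ of them, so some $C_e$ has at most $t$ seats.

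Follow $\omega$ on $C_e$ and $\sigma$ elsewhere. This fills $e$, and it satisfies the color conditions by Lemma 3. Two points placed by $\omega$ are not close, and neither are two points kept from $\sigma$. If $\sigma(a)$ were close to $\omega(b)$ for some $a\notin C_e$ and $b\in C_e$, then $b$ would be the parent of $a$, which would put $a$ in $C_e$.

Hence no two seats hold close points. In particular the points are distinct, and we have a $t$-repair. ∎

Fill applies at most $k$ repairs. Each search tests at most $(nk+1)^t$ candidates, so the running time is $n^{O(t)}$.

### 3.3 Short repairs in a matroid

Lemma 3 has no analogue in a general matroid, where several individually valid exchanges may together create a circuit. We use the following lemma instead. For sets $B(p)$ indexed by points, write $B(A)=\bigcup_{p\in A}B(p)$.

**Lemma 4.** *Let $S$ and $P$ be independent sets of a matroid, with $D=|P|-|S|\ge1$. Let $B(p)$, for $p\in P$, be pairwise disjoint subsets of $S$ of size at most $b$. If $|P|\le hD$ for a positive integer $h$, then there is $A\subseteq P$ with*

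$$|A|\le(b+1)^{h-1}\qquad\text{and}\qquad r\big((S\setminus B(A))\cup A\big)>|S|.$$

*Proof.* We use induction on $h$. Let $F=\{p\in P:B(p)=\emptyset\}$. At most $|S|$ of the sets $B(p)$ are nonempty, so $|F|\ge D$.

If some $p\in F$ lies outside $\mathrm{cl}(S)$, take $A=\{p\}$. This covers $h=1$, since then $S=\emptyset$.

Otherwise $F\subseteq\mathrm{cl}(S)$. Extend $F$ to a basis $F\cup S'$ of $\mathrm{cl}(S)$, with $S'\subseteq S\setminus F$, and contract $F$. In the contracted matroid, $S'$ and $P'=P\setminus F$ are independent. They satisfy

$$|P'|-|S'|=D\qquad\text{and}\qquad|P'|\le(h-1)D.$$

Apply the induction hypothesis with the sets $B(p)\cap S'$. We obtain $A'\subseteq P'$ with $|A'|\le(b+1)^{h-2}$ such that, in the original matroid,

$$r\big((S'\setminus B(A'))\cup A'\cup F\big)>|S'|+|F|=|S|.$$

This inequality remains true when $S'$ is replaced by $S$ on the left. Therefore the independent set $S\setminus B(A')$ extends to an independent set of size $|S|+1$ by adding some $A\subseteq A'\cup F$. Its size is

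$$|A|=|B(A')|+1\le b|A'|+1\le(b+1)^{h-1}.$$

Since $B(F)=\emptyset$, we have $B(A)\subseteq B(A')$. Thus $(S\setminus B(A))\cup A$ contains an independent set of size $|S|+1$. ∎

> **Algorithm 2: Grow$(\tau,t)$**
>
> 1. Set $S\leftarrow\emptyset$.
> 2. While there is a separated set $A$ with $|A|\le t$ such that $S_A=A\cup\big(S\setminus\bigcup_{a\in A}N[a]\big)$ has rank greater than $|S|$, replace $S$ by a maximal independent subset of $S_A$.
> 3. Return $S$.

The set $S$ stays independent and separated. It grows at most $k$ times, so the running time is $n^{O(t)}$.

**Proposition 2.** *Assume $\tau\le\mathrm{OPT}$. Let $b=\lceil2/\epsilon\rceil$ and $t=(b+1)^{b-1}$. Then Grow$(\tau,t)$ returns at least $(1-\epsilon)k$ points.*

*Proof.* Suppose that $|S|<(1-\epsilon)k$. The sets $B(o)=S\cap N[o]$, for $o\in O$, are disjoint by Lemma 1. At most $|S|/b\le\epsilon k/2$ of them have more than $b$ points.

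Let $P=\{o\in O:|B(o)|\le b\}$. Then $D=|P|-|S|>\epsilon k/2$, and so $|P|\le k\le bD$. Lemma 4 with $h=b$ gives $A\subseteq O$ with $|A|\le t$ and $r(S_A)>|S|$. The set $A$ is separated, so the algorithm has not stopped. ∎

### 3.4 Building a basis with labels

Consider the ball LP over the base polytope:

$$x\ge0,\qquad x(V)=k,\qquad x(X)\le r(X)\ \ (X\subseteq V),\qquad x(N[v])\le1\ \ (v\in V).\tag{1}$$

If $\tau\le\mathrm{OPT}$, the indicator vector of $O$ satisfies (1) by Lemma 1. The system can be solved in polynomial time with an independence oracle [8]. For FMMD, the rank constraints can be replaced by $x\le1$ and $\ell_i\le x(V_i)\le u_i$, since this laminar system is integral. Fix a solution $x$.

We maintain an independent set $S$ as a list, with a *label* $h(s)\in[0,1]$ for each $s\in S$. Let $S_\theta=\{s\in S:h(s)\le\theta\}$. Define the *value* $z(v)$ and the *price* $p(v)$ of each $v\in V$ by

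$$z(v)=\begin{cases}\min\{\theta\ge0:v\in\mathrm{cl}(S_\theta)\}&\text{if }v\in\mathrm{cl}(S),\\1&\text{otherwise,}\end{cases}\qquad\qquad p(v)=\frac12\sum_{u\in N[v]}x_u\,z(u).$$

For $v\in\mathrm{cl}(S)$, let $X(v)$ be the unique minimal subset of $S$ that spans $v$. If $z(v)>0$, then $z(v)$ is the largest label in $X(v)$. So the value of $v$ is the largest label it can displace, and its price measures the value of the points close to it.

Call $v$ *crowded* if $|N[v]\cap S|\ge4$.

> **Algorithm 3: Label$(x)$**
>
> Start with $S=\emptyset$. While $|S|<k$:
>
> 1. Choose a point $v$ that is not crowded and has $z(v)\ge p(v)+1/(2k)$.
> 2. If $v\notin\mathrm{cl}(S)$, append $v$ to $S$ and set all labels to 1.
> 3. Otherwise let $s$ have the largest label in $X(v)$. Delete $s$, and append $v$ with label $h(s)-1/(2k)$.

Step 3 allows $v=s$. The algorithm maintains the invariant

$$h(s)\ge p(s)\quad\text{for all }s\in S.\tag{2}$$

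**Lemma 5.** *If (2) holds and $|S|<k$, then step 1 finds a point.*

*Proof.* Let $Z=\sum_vx_vz(v)$. For $0\le\theta<1$, the points with $z(v)>\theta$ are exactly those outside $\mathrm{cl}(S_\theta)$. By (1), their total weight is at least

$$k-|S_\theta|\ge1+|S\setminus S_\theta|.$$

Integrating over $\theta$ gives $Z\ge1+\sum_{s\in S}h(s)$.

Every crowded point lies in at least four of the sets $N[s]$ with $s\in S$. By (2),

$$\sum_{v\text{ crowded}}x_vz(v)\le\frac14\sum_{s\in S}\sum_{v\in N[s]}x_vz(v)=\frac12\sum_{s\in S}p(s)\le\frac{Z-1}2.$$

Closeness is symmetric, so the ball constraints give

$$\sum_vx_vp(v)=\frac12\sum_ux_uz(u)\,x(N[u])\le\frac Z2.$$

Prices are nonnegative. Combining the last two bounds,

$$\sum_{v\text{ not crowded}}x_v\big(z(v)-p(v)\big)\ge Z-\frac{Z-1}2-\frac Z2=\frac12.$$

The total weight is $k$, so some point in this sum has $z(v)-p(v)\ge1/(2k)$. ∎

**Lemma 6.** *Steps 2 and 3 keep $S$ independent and preserve (2).*

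*Proof.* Independence is clear in step 2, and step 3 is a basis exchange within $\mathrm{cl}(S)$. Prices never exceed $1/2$, so (2) holds after step 2.

Let $S'$ be the labeled set after step 3. We claim that $\mathrm{cl}(S_\theta)\subseteq\mathrm{cl}(S'_\theta)$ for every $\theta$.

- If $\theta<h(s)$, then $S_\theta\subseteq S'_\theta$.
- If $\theta\ge h(s)$, then $S'_\theta=(S_\theta\setminus\{s\})\cup\{v\}$. This set contains $(X(v)\setminus\{s\})\cup\{v\}$, which spans $s$.

Hence no value increases, and so no price increases. The points that remain therefore satisfy (2). The new label is $z(v)-1/(2k)$, computed with the old value. By step 1 it is at least the old price of $v$, and hence at least its new price. ∎

**Proposition 3.** *Given a solution of (1), Label returns a basis after $O(k^3)$ iterations. Each point of its list is close to at most three earlier points.*

*Proof.* By Lemmas 5 and 6, the algorithm can always continue while $|S|<k$.

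After step 2 the labels sum to at most $k$. Step 3 lowers this sum by $1/(2k)$, and labels are nonnegative by (2). So step 3 occurs at most $2k^2$ times in a row, while step 2 occurs $k$ times in total.

A point is close to at most three points of $S$ when it is appended. It gains no predecessors until it is deleted. ∎

### 3.5 Putting everything together

OPT is one of the $O(n^2)$ pairwise distances. In each proof below we try all of them as $\tau$, and keep the largest one that passes a stated test. The value $\tau=\mathrm{OPT}$ always passes, so the chosen $\tau$ is at least OPT.

*Proof of Theorem 1.* Run Fill$(\tau,t)$, and test whether at most $j/(t+1)$ of the first $j$ seats are vacant for every $j$. For $\tau=\mathrm{OPT}$, Proposition 1 gives this bound at the end of round $j$, and later repairs vacate no seats. Taking $t=\lceil1/\epsilon\rceil$ proves the first claim.

For the second claim we use multiplicative weights [6]. Let $t=\lceil3/\epsilon\rceil$ and $T=(t+1)\lceil\log_2k\rceil$, and give every seat weight 1. Repeat the following $T$ times: order the seats by nonincreasing weight, compute a seating as above, and double the weight of every vacant seat.

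Consider one repetition, with weights $w_1\ge\dots\ge w_k$ and $w_{k+1}=0$. Let $D_j$ count the vacancies among the first $j$ seats. The total vacant weight is

$$\sum_{j=1}^k(w_j-w_{j+1})D_j\le\sum_{j=1}^k(w_j-w_{j+1})\frac j{t+1}=\frac1{t+1}\sum_{j=1}^kw_j.$$

The total weight thus grows by a factor of at most $1+1/(t+1)$ per repetition. A seat that is vacant $q$ times satisfies $2^q\le k\,e^{T/(t+1)}$. Therefore

$$q\le\log_2k+\frac{T\log_2e}{t+1}\le\frac{3T}{t+1}\le\epsilon T.\qquad∎$$

*Proof of Theorem 2.* Test whether (1) is feasible, and apply Proposition 3. ∎

*Proof of Theorem 3.* Run Grow with $t$ as in Proposition 2, and test whether it returns at least $(1-\epsilon)k$ points. This gives $S_1$. Extend $S_1$ to a basis by a subset $S_2$ of the basis from Theorem 2, keeping the order on that subset. The total time is $n^{(2/\epsilon)^{O(1/\epsilon)}}$. ∎

**Upper bounds only.** Suppose that all $\ell_i=0$, as when each state accepts at most one facility. Let $k'=\lceil(1+\epsilon)k\rceil$, and assume that the instance with size $k'$ has a feasible set. Apply Fill to it with $t=\lceil1/\epsilon\rceil$, choosing $\tau$ as above. At least $k't/(t+1)\ge k$ seats are filled. Keeping $k$ of them gives an exactly feasible set whose diversity is at least half the optimum for size $k'$.

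## 4 Limits of Improvement

We first check that the relaxations do not permit a better ratio. The argument is that of Addanki et al. [1].

**Proposition 4.** *Let $\alpha>1/2$ and $\beta>0$ be constants. Unless P = NP, no polynomial-time algorithm always finds at least $\beta k$ points of diversity at least $\alpha\,\mathrm{OPT}$. This holds even when $k\le m$ and every $u_i=1$.*

*Proof.* Given a graph, give each vertex its own color, with $\ell_i=0$ and $u_i=1$. Put adjacent vertices at distance 1 and all other pairs at distance 2.

If the graph has an independent set of size $k$, then $\mathrm{OPT}=2$, and the output is an independent set of size at least $\beta k$. Trying every $k$ approximates the maximum independent set within a constant factor, which is NP-hard [19]. ∎

This also covers Theorem 2, since greedy coloring extracts a separated quarter of its output.

Next we show that substantially fewer vacancies would solve the unrelaxed problem, even at a weaker ratio.

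**Proposition 5.** *Let $\alpha>1/3$ and $0<\delta<1$ be constants. Suppose that, on instances with all $\ell_i=u_i=1$, a polynomial-time algorithm finds a seating of diversity at least $\alpha\,\mathrm{OPT}$ with at most $k^{1-\delta}$ vacancies. Then Problem 1 has a polynomial-time $1/2$-approximation.*

*Proof.* Take an instance of Problem 1 and a guess $\tau$. We may assume $u_i\le|V_i|$. Let $K=\sum_iu_i$, so that $2\le k\le K\le n$.

Build a graph $H$ with $K$ vertex classes. Color $i$ contributes $u_i$ classes, each containing a copy of every point of $V_i$. Call $\ell_i$ of these classes *mandatory*. Join two copies if their points are close or equal. Finally add $K-k$ disjoint cliques of dummy vertices, each with one vertex in every non-mandatory class.

An independent transversal of $H$ uses at most $K-k$ dummies. Its other vertices give at least $k$ distinct, separated points that satisfy all the color bounds. Discarding points from non-mandatory classes leaves a separated feasible set.

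If $\tau\le\mathrm{OPT}$, place the points of $O$ in distinct classes, mandatory classes first. Fill the other $K-k$ classes with dummies from distinct cliques. By Lemma 1, the vertices of this transversal are at pairwise distance at least 3 in $H$.

Now take $L=\lceil K^{1/\delta}\rceil$ disjoint copies of $H$. Use the graph distance truncated at 3, and make each class a color with quota 1. If $\tau\le\mathrm{OPT}$, this instance has optimum 3. The assumed algorithm then returns a set of diversity greater than 1, which is an independent set. It leaves at most $(LK)^{1-\delta}<L$ seats vacant, so it contains an independent transversal of some copy of $H$.

Trying every $\tau$ and keeping the best feasible set proves the claim. ∎

In particular, a version of Theorem 1 whose running time is polynomial in both $n$ and $1/\epsilon$ would give an exact $1/2$-approximation.

## 5 Conclusions

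The optimal ratio $1/2$ is attainable in polynomial time for any number of colors and arbitrarily small quotas. It suffices either to leave a fixed small fraction of the seats vacant, or to allow each representative three close predecessors. Both statements hold for every matroid.

Whether $1/2$ is attainable with no relaxation remains open. By Proposition 5, either it is, or no polynomial-time algorithm for Problem 1 achieves a constant ratio above $1/3$. A smaller open question is whether the three predecessors in Theorem 2 can be reduced to one.
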